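# An Integral Test for the Outer Limit of Restricted Fréchet Sample Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted Fréchet sample mean, or medoid, is the most central observation in a sample. Its strong law states that every cluster point of the sample medoids is a theoretical medoid. We ask which theoretical medoids occur as cluster points, and answer with an integral test. The Kuratowski outer limit is almost surely the set of points near which an explicit function of the distribution fails to be integrable. Necessity holds in every separable bounded metric space. Sufficiency holds if the space is of negative type, as for Hamming distances between graphs, or has a finite Dudley entropy integral. No weaker entropy bound suffices. No regularity of the distribution is assumed. On manifolds, the test yields a critical dimension: for a polynomial density on the sphere $S^m$, a nondegenerate Fréchet mean is a cluster point of the sample medoids exactly when $m\le4$. By contrast, the unrestricted sample means cluster at every theoretical mean, on any closed manifold on which the support has positive volume.

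## 1. Introduction

A set-valued estimator can err in two ways. It may approach points that it should avoid, and it may avoid points that it should approach. The classical strong laws for the mean of Fréchet (1948) exclude only the first error, since they place the outer limit of the sample mean sets inside the theoretical mean set.

Our aim is to identify this outer limit for the *restricted* sample mean, in which one minimizes over the observations alone. This is the natural estimator when the ambient space is too large to search, as often happens with graphs. The restriction creates a new obstacle. A theoretical mean can be approached only if the sample supplies a candidate near it, and this candidate must compete with those supplied near the other means.

The inclusion was proved by Ziezold (1977) for unrestricted means, and by Sverdrup-Thygeson (1981) for both kinds of means in compact spaces. Ginestet (2012), whose setting we adopt, expressed it through the Kuratowski outer limit and extended the restricted law to separable bounded spaces. Further strong laws are due to Schötz (2022), Park and Jung (2023) and Evans and Jaffe (2024). Arias-Castro and Jiang (2020) proved the consistency of $K$-medoids.

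Much less is known about the reverse inclusion. Evans and Jaffe (2024) obtained full Kuratowski convergence when the mean set is a single point up to a natural equivalence. Schötz (2022, appendix) computed the outer limit for unrestricted $\ell^1$-medians of a random vertex of a cube, and found that it can be a proper subset of the mean set. Blanchard and Jaffe (2025) recovered the whole mean set by enlarging the estimator, and Miyazaki (2026) constructed confidence sets for it. To our knowledge, no necessary and sufficient condition for membership in the outer limit of the restricted sample means has been given.

We provide such a condition, for means of every order $r\geq1$. It resembles Wiener's criterion in potential theory and the test of Erickson (1973) for random walks. It combines two classical time scales: the lifetime of a record (Rényi, 1962), and the time $s^{-2}$ that a sample average needs to resolve a difference of size $s$ (Hsu and Robbins, 1947; Heyde, 1975). We also find the exact entropy condition under which the test is valid.

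Section 2 presents a random graph with two means, one of which may be lost. Section 3 introduces the quantities in the test. Section 4 contains the test, its consequences, and the sharpness of its hypothesis. Section 5 shows that, under mild conditions, the unrestricted sample mean loses nothing.

## 2. Motivating Example: Means of Infinite Graphs

Consider simple graphs on a countably infinite vertex set, with potential edges $e_0,e_1,\ldots$, and the weighted Hamming distance
$$d(G,G')=\sum_{j\ge0}2^{-j}\,\mathbf 1\{e_j\in G\,\triangle\, G'\}.$$
Fix $p\in(0,1)$. With probability $1/2$, let $X$ be the empty graph $G_0$. Otherwise, let $X$ contain $e_0$, and each further edge independently with probability $p$. Then
$$\mathbb E[d(X,G)]=\frac{1+p}{2}+(1-p)\sum_{j\ge1}2^{-j}\,\mathbf 1\{e_j\in G\}.\tag{1}$$
There are thus two means of order one, $G_0$ and $G_1=\{e_0\}$. Both belong to the support of $X$.

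The unrestricted sample means cluster at both graphs, because the majority vote on $e_0$ changes infinitely often. The restricted sample means cluster at $G_1$ **if and only if $p\le3/4$**, as we show in Example 1. For $p>3/4$, they converge almost surely (a.s.) to $G_0$, so that their limit conceals the second mean.

Informally, the observation nearest to $G_1$ lies at distance about $n^{-1/\alpha}$, where $\alpha=-\log_2(1-p)$. Sampling fluctuations of order $n^{-1/2}$ can make up for this handicap when $\alpha\le2$.

## 3. Sequences of Restricted Sample Means

### 3.1 Empirical and Theoretical Means

Let $(\mathcal X,d)$ be a separable metric space with $d\le M$, where $M\ge1$. Fix $r\ge1$ and put $R=M^r$. Let $X_1,X_2,\ldots$ be independent with common Borel law $\mu$, whose support $W$ satisfies $\mu(W)=1$. In terms of the point functions $d_z^r(x)=d(z,x)^r$, define
$$F_\nu(z)=\int d_z^r\,d\nu,\qquad F=F_\mu,\qquad F_n(z)=\frac1n\sum_{i=1}^nd_z^r(X_i),\qquad T_n=F_n-F.$$
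The sets $\Theta$ and $\widehat\Theta_n$ consist of the minimizers of $F$ and $F_n$ over $\mathcal X$. Their restricted versions are
$$\Theta^*=\operatorname*{argmin}_{z\in W}F(z),\qquad \widehat\Theta_n^*=\operatorname*{argmin}_{z\in\{X_1,\ldots,X_n\}}F_n(z).$$
We write $g=F-\inf_WF$, and $N_\delta(x)$ for an open ball. The outer limit $\operatorname{Limsup}A_n$ consists of the points all of whose neighborhoods meet $A_n$ infinitely often (i.o.). The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

### 3.2 The Root-$n$ Condition

Let $\|\cdot\|$ be the supremum norm on $\mathcal X$. The strong laws of Ginestet (2012) rest on the fact that $\|T_n\|\to0$ a.s. For the reverse inclusion, we use the quantitative version
$$\Gamma:=\sup_n\sqrt n\,\mathbb E\|T_n\|<\infty.\tag{2}$$
When only restricted means are considered, one may first replace $\mathcal X$ by $W$.

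We recall three standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For a class of functions $f$, iid variables $Y_i$ and independent random signs $\xi_i$, let
$$\Delta_n=\mathbb E\sup_f\Big|\sum_{i\le n}\big(f(Y_i)-\mathbb Ef(Y_i)\big)\Big|,\qquad \mathcal R_n=\mathbb E\sup_f\Big|\sum_{i\le n}\xi_if(Y_i)\Big|.$$
Symmetrization gives $\Delta_n\le2\mathcal R_n$. If $|f|\le R$ throughout the class, then $\mathcal R_n\le2\Delta_n+R\sqrt n$. By the contraction principle, composing the class with an $L$-Lipschitz function vanishing at zero multiplies $\mathcal R_n$ by at most $2L$. We write $\mathcal R_n(\nu)$ when the class is $\{d_z^r\}$ and the $Y_i$ have law $\nu$. All suprema below are measurable, by separability.

**Lemma 1.** *Condition (2) holds for every $\mu$ in each of the following cases.*

*(i) $\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon<\infty$, where $\mathcal N(\varepsilon)$ is the least number of closed $\varepsilon$-balls covering $\mathcal X$.*

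*(ii) The metric is of negative type, that is, $d(x,y)=|\phi(x)-\phi(y)|^2$ for some map $\phi$ into a Hilbert space.*

*Proof.* We have $|d_z^r-d_{z'}^r|\le rM^{r-1}d(z,z')$. By Hoeffding's inequality, $\sqrt n\,T_n$ has sub-Gaussian increments with respect to a fixed multiple of $d$. Hence (i) follows from Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8).

For (ii), translate $\phi$ so that $|\phi|^2\le M$. Expanding the square gives $\mathbb E\sup_z|\sum_{i\le n}\xi_id(z,X_i)|\le4M\sqrt n$. Contraction and symmetrization then yield (2). ∎

Case (i) covers compact manifolds. Case (ii) covers bounded weighted Hamming distances, and separable bounded subsets of Hilbert spaces and of $L^1$.

### 3.3 Thick Points

**Definition 1.** The *handicap* of $x\in\mathcal X$ is
$$\psi(x)=\inf_{s\ge0}\Big[s^2+\mu\{y:F(y)<F(x)-s\}\Big].$$
A point $\theta$ is *thick* if
$$\int_U\frac{d\mu(x)}{\psi(x)}=\infty\quad\text{for every open neighborhood }U\text{ of }\theta,$$
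where $1/0=\infty$. The set of thick points is denoted by $\Theta^\sharp$.

One may read $1/\psi(x)$ as the sample size at which $x$ ceases to be competitive. To eliminate $x$, the sample must contain a point that is better by some margin $s$, and it must be large enough to detect that margin.

The handicap takes values in $[0,1]$. It is a nondecreasing function of $F$, and hence measurable. For $x\in W$ with $g(x)=t$,
$$\min\{t^2/4,\ \mu(g<t/2)\}\le\psi(x)\le\min\{t^2,\ \mu(g<t)\}.\tag{3}$$
The upper bound comes from $s=t$ and $s=0$, and the lower bound from separating the cases $s\ge t/2$ and $s<t/2$. Since $F$ is continuous, $\mu(g<t)>0$ for all $t>0$. It follows that $\Theta^\sharp$ is a closed subset of $\Theta^*$.

## 4. Almost Sure Outer Limit of the Restricted Sample Mean

### 4.1 The Integral Test

**Theorem 1.** *Let $(\mathcal X,d)$ be a separable bounded metric space, let $\mu$ be a Borel probability measure on it, and let $r\ge1$.*

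*(i) Almost surely, $\operatorname{Limsup}\widehat\Theta_n^*\subseteq\Theta^\sharp$.*

*(ii) If (2) holds, then*
$$\operatorname*{Limsup}_{n\to\infty}\widehat\Theta_n^*=\Theta^\sharp\quad\text{a.s.}$$
*More precisely, a.s. every open set meeting $\Theta^\sharp$ contains $\widehat\Theta_n^*$ for infinitely many $n$.*

*(iii) If (2) holds, then a point has an open neighborhood $V$ with $\mathbb P[\widehat\Theta_n^*\cap V\ne\varnothing]\to0$ if and only if it has an open neighborhood $U$ with $n\mu(U\cap\{\psi<1/n\})\to0$.*

Part (i) sharpens the inclusion of Ginestet (2012) under the same assumptions. By part (ii), the cluster set does not depend on how ties are broken. For graphs on finitely many vertices, each point of $\Theta^*$ is an atom with zero handicap, so the outer limit is all of $\Theta^*$.

We shall use the following form of the Borel–Cantelli lemma.

**Theorem 2** (Kochen and Stone, 1964). *If events $C_n$ satisfy $\sum_n\mathbb P[C_n]=\infty$, then*
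$$\mathbb P[C_n\text{ i.o.}]\ge\limsup_{k\to\infty}\frac{\big(\sum_{n\le k}\mathbb P[C_n]\big)^2}{\sum_{m,n\le k}\mathbb P[C_m\cap C_n]}.$$

Two lemmas are also needed. The first shows that an observation is unlikely to be selected long after time $1/\psi$. Conditioning on $X_n=x$ will always mean fixing that coordinate of the sample.

**Lemma 2.** *Let $c=1/(16R^2)$. For all $x\in\mathcal X$ and $n\ge1$,*
$$\mathbb P\big[x\in\widehat\Theta_k^*\text{ for some }k\ge n\,\big|\,X_n=x\big]\le4e^{-cn\psi(x)}.\tag{4}$$
*Consequently, for every Borel set $U$,*
$$\mathbb P\big[\widehat\Theta_k^*\cap U\ne\varnothing\text{ for some }k\ge n\big]\le4\int_U\Big(n+\frac1{c\psi}\Big)e^{-cn\psi}\,d\mu.\tag{5}$$

*Proof.* In (4), we may assume that $n\ge2$ and $\psi:=\psi(x)>0$. Put $s=\sqrt{\psi/2}$ and $D=\{F<F(x)-s\}$. By Definition 1, $q:=\mu(D)\ge\psi/2$. Call an index $j<n$ *misleading* if $X_j\in D$ and $F_k(x)\le F_k(X_j)$ for some $k\ge n$.

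Condition further on $X_j=y\in D$. For $k\geq n$, the contributions of $X_j$ and $X_n$ to $k(F_k(x)-F_k(y))$ cancel. What remains is a random walk $S_{k-2}$, whose steps lie in $[-R,R]$ and have mean greater than $s$. With $\lambda=s/R^2$, Hoeffding's lemma gives $\mathbb Ee^{-\lambda S_1}\le e^{-s^2/(2R^2)}$. Thus $e^{-\lambda S_l}$ is a positive supermartingale, and the maximal inequality yields
$$\mathbb P[S_l\le0\text{ for some }l\ge n-2]\le e^{-(n-2)\psi/(4R^2)}=:\beta.$$
The expected number of misleading indices is therefore at most $(n-1)q\beta$.

If $x\in\widehat\Theta_k^*$ for some $k\ge n$, then every $j<n$ with $X_j\in D$ is misleading. So either fewer than $(n-1)q/2$ of these observations lie in $D$, or at least $(n-1)q/2$ indices are misleading. By the inequalities of Chernoff and Markov, the probability in (4) is at most
$$e^{-(n-1)q/8}+2\beta\le3e^{-c(n-2)\psi}\le4e^{-cn\psi}.$$

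By exchangeability, (4) remains true when the condition is $X_i=x$, for any $i\le n$. A union bound over the index of the selected observation shows that the left side of (5) is at most $4\int_U\big(ne^{-cn\psi}+\sum_{i>n}e^{-ci\psi}\big)d\mu$. This proves (5). ∎

The second lemma says that, with probability bounded away from zero, the sample behaves as if $\mu$ had been pushed in any prescribed direction. The change of measure is the familiar one from Le Cam's theory of contiguity. It is essential that $\Gamma'$ does not depend on $K$.

**Lemma 3.** *Assume (2), and put $\Gamma'=97(2\Gamma+R)$. Let $\nu$ be a probability measure with a bounded density with respect to $\mu$. Let $K>0$ and $w_n=K/\sqrt n$. There exist $c_0>0$ and $n_0$ such that, for all $n\ge n_0$, all $x\in\mathcal X$ and all Borel sets $D$ with $\mu(D)\le1/n$,*
$$\mathbb P\Big[X_1,\ldots,X_{n-1}\notin D,\ \ \|F_n-(1-w_n)F-w_nF_\nu\|\le\frac{\Gamma'}{\sqrt n}\ \Big|\ X_n=x\Big]\ge c_0.$$

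*Proof.* Let $h=d\nu/d\mu$ and $\tilde\mu=(1-w_n)\mu+w_n\nu$. For large $n$, this is a probability measure with $\tilde\mu\le2\mu$. Hence $\mu$ is an equal mixture of $\tilde\mu$ and another probability measure. Among $2n$ draws from this mixture, at least $n$ come from $\tilde\mu$ with probability at least $1/2$. Condition on the mixture labels, and discard the remaining terms by Jensen's inequality. This gives
$$\mathcal R_n(\tilde\mu)\le2\mathcal R_{2n}(\mu)\le2(2\Gamma+R)\sqrt{2n}.$$

Let $X_1,\ldots,X_{n-1}$ have joint law $Q=\tilde\mu^{\otimes(n-1)}$. By symmetrization,
$$\mathbb E_Q\sup_z\Big|\sum_{i<n}\big(d_z^r(X_i)-F_{\tilde\mu}(z)\big)\Big|\le6(2\Gamma+R)\sqrt n.$$
This supremum exceeds $96(2\Gamma+R)\sqrt n$ with $Q$-probability at most $1/16$, and the term corresponding to $X_n=x$ adds at most $R$. Moreover, $D$ is avoided with $Q$-probability at least $(1-2/n)^{n-1}$, which exceeds $1/8$ for large $n$. The event in the lemma thus has $Q$-probability at least $1/16$.

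The density of $Q$ with respect to $\mu^{\otimes(n-1)}$ has second moment $(1+w_n^2\operatorname{Var}_\mu h)^{n-1}\le\exp(K^2\operatorname{Var}_\mu h)$. By the Cauchy–Schwarz inequality, we may take $c_0=2^{-8}\exp(-K^2\operatorname{Var}_\mu h)$. ∎

*Proof of Theorem 1.* Suppose that $U$ is open and $\int_Ud\mu/\psi<\infty$. The integrand in (5) is at most $1/(c\psi)$, and it tends to zero $\mu$-almost everywhere on $U$. By dominated convergence, $U$ a.s. meets only finitely many of the $\widehat\Theta_n^*$. Countably many such sets cover $\mathcal X\setminus\Theta^\sharp$, which proves (i).

Now assume (2). Fix $\theta\in W$ and $\delta>0$, and set
$$U=N_\delta(\theta),\qquad V=N_{4\delta}(\theta),\qquad U_n=U\cap\{\psi<1/n\}.$$
We claim that there are $c_0>0$ and $n_0$ such that
$$\mathbb P\big[\widehat\Theta_n^*\subseteq V\,\big|\,X_n=x\big]\ge c_0\qquad\text{for all }n\ge n_0\text{ and }x\in U_n.\tag{6}$$
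Take $\nu=\mu(\,\cdot\mid U)$. For $x\in U$ and $y\notin V$,
$$F_\nu(y)-F_\nu(x)\ge(3\delta)^r-(2\delta)^r=:\kappa>0.\tag{7}$$
Let $K=(2\Gamma'+2)/\kappa$. If $x\in U_n$, then some $s<n^{-1/2}$ satisfies $\mu\{F<F(x)-s\}<1/n$. Lemma 3 therefore applies with $D=\{F<F(x)-n^{-1/2}\}$. On the event of that lemma, each observation $y\notin V$ lies outside $D$, so that
$$F_n(y)-F_n(x)\ge-\frac{1-w_n}{\sqrt n}+w_n\kappa-\frac{2\Gamma'}{\sqrt n}\ge\frac1{\sqrt n}.$$
Since $x$ is itself an observation, (6) follows.

Suppose that $\theta$ is thick. The events $E_n=\{X_n\in U_n\}$ are independent, and
$$\sum_{n\ge1}\mathbb P[E_n]=\int_U\#\{n\ge1:n<1/\psi\}\,d\mu\ge\int_U\Big(\frac1\psi-1\Big)d\mu=\infty.$$
For $n\ge n_0$, let $C_n=E_n\cap\{\widehat\Theta_n^*\subseteq V\}$. Then $\mathbb P[C_n]\ge c_0\mathbb P[E_n]$ by (6), while $\mathbb P[C_m\cap C_n]\le\mathbb P[E_m]\mathbb P[E_n]$ for $m\ne n$. Theorem 2 gives $\mathbb P[\widehat\Theta_n^*\subseteq V\text{ i.o.}]\ge c_0^2$. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. As $\delta$ was arbitrary, the same holds for each member of a countable base that meets $\Theta^\sharp$. Since the $\widehat\Theta_n^*$ are nonempty, this proves (ii).

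For (iii), points outside $W$ satisfy both conditions. For $\theta\in W$, retain the above notation. Let $Y=\#\{i\le n:X_i\in U_n\}$ and $a_n=\mathbb EY=n\mu(U_n)$. Exchangeability and (6) give $\mathbb E[Y\mathbf 1\{\widehat\Theta_n^*\subseteq V\}]\ge c_0a_n$, while $\mathbb EY^2\le a_n+a_n^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P[\widehat\Theta_n^*\subseteq V]\ge c_0^2\,\frac{a_n}{1+a_n},$$
which proves necessity.

Conversely, suppose that $n\mu(U\cap\{\psi<1/n\})\to0$ for an open set $U$. By monotonicity, $b(u):=\mu(U\cap\{\psi<u\})$ is $o(u)$ as $u\downarrow0$, and $b(u)/u$ is bounded. Then (4) and dominated convergence give
$$\mathbb P[\widehat\Theta_n^*\cap U\ne\varnothing]\le4n\int_Ue^{-cn\psi}d\mu=4\int_0^\infty ce^{-cv}\,n\,b(v/n)\,dv\to0.\qquad∎$$

### 4.2 Critical Exponents

The test takes a simple form when the mass near each mean follows a power law.

**Corollary 1.** *Assume (2), and let $W$ be compact. Suppose that each $\theta\in\Theta^*$ has an exponent $\alpha(\theta)\ge0$ such that, for every sufficiently small $\delta>0$,*
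$$\mu\big(N_\delta(\theta)\cap\{g<t\}\big)\asymp t^{\alpha(\theta)}\quad\text{as }t\downarrow0.$$
*Then $\alpha$ has a minimum $\alpha_0$ on $\Theta^*$, and*
$$\operatorname{Limsup}\widehat\Theta_n^*=\big\{\theta\in\Theta^*:\alpha(\theta)\le\max(2,\alpha_0)\big\}\quad\text{a.s.}$$

*Proof.* Finitely many of these balls cover $\Theta^*$, and $g$ is bounded away from zero on the rest of $W$. Hence $\mu(g<t)\asymp t^{\alpha_0}$, where $\alpha_0$ is the least exponent of their centers. This forces $\alpha\ge\alpha_0$ throughout $\Theta^*$. By (3), $\psi\asymp g^\gamma$ on $W$, with $\gamma=\max(2,\alpha_0)$. For a small ball $U$ around $\theta$, the integral
$$\int_Ug^{-\gamma}d\mu=\gamma\int_0^\infty t^{-\gamma-1}\mu(U\cap\{g<t\})\,dt$$
diverges exactly when $\alpha(\theta)\le\gamma$. ∎

**Example 1.** In Section 2, the space is compact and of negative type. The graph $G_0$ is an atom, so $\alpha(G_0)=0$. Near $G_1$, equation (1) gives $g=(1-p)\,d(\cdot,G_1)$. Also, $\mathbb P[d(X,G_1)\le2^{-k}]=(1-p)^k/2$ for $k\ge1$. Thus $\alpha(G_1)=-\log_2(1-p)$, and $G_1$ is thick exactly when $p\le3/4$.

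Now give $e_j$ the conditional probability $p_j=1-j/(4j+4)$ in place of $p$. The means are unchanged, and $\prod_{j\le k}(1-p_j)=4^{-k}/(k+1)$. Hence $\psi\asymp g^2$, and $\mu(U\cap\{g<t\})\asymp t^2/\log(1/t)$ for small balls $U$ around $G_1$. By parts (ii) and (iii) of Theorem 1, the restricted sample means converge to $G_0$ in probability, and yet a.s. cluster at $G_1$.

**Example 2.** Let $\mu$ have a density bounded away from zero and infinity on a closed connected Riemannian manifold. Suppose that $\Theta=\Theta^*$ is a finite disjoint union of closed submanifolds $\Theta_j$ of codimensions $k_j$. Suppose also that the minima are nondegenerate, in the sense that $g\asymp d(\cdot,\Theta)^2$. Then $\alpha=k_j/2$ on $\Theta_j$, so
$$\operatorname{Limsup}\widehat\Theta_n^*=\bigcup\big\{\Theta_j:\ k_j\le4\ \text{ or }\ k_j=\min_ik_i\big\}\quad\text{a.s.}$$

Different codimensions already coexist on the round sphere $S^m$, for $m\ge2$ and $r\in\{1,2\}$. The odd part of $x\mapsto d(z,x)^r$ is $-\pi^{r-1}\arcsin\langle z,x\rangle$. By the Funk–Hecke and Rodrigues formulas, the kernel $\arcsin\langle z,x\rangle$ acts on spherical harmonics of degree $\ell$ as multiplication by a positive multiple of
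$$\int_{-1}^1\arcsin^{(\ell)}(u)\,(1-u^2)^{\ell+(m-2)/2}\,du.$$
This integral is positive for $\ell=1$ and $\ell=3$.

Fix a pole $o$ and write $u=\langle z,o\rangle$. The function $3u-4u^3$ is a sum of zonal harmonics of degrees one and three. There is therefore an odd cubic $q$ such that, for small $\varepsilon>0$, the density $1+\varepsilon q(\langle x,o\rangle)$ with respect to the uniform law has $F(z)=\text{const}+\varepsilon(3u-4u^3)$. Equivalently,
$$g(z)=\varepsilon(1-u)(1+2u)^2.$$
The mean set consists of the pole and the parallel $\{u=-1/2\}$, both nondegenerate. The pole is a cluster point of the restricted sample means **if and only if $m\le4$**.

### 4.3 Sharpness of the Entropy Condition

By Lemma 1, the test is valid whenever Dudley's integral is finite. No weaker bound on the covering numbers guarantees this.

**Theorem 3.** *Let $H:(0,\infty)\to[1,\infty)$ be nonincreasing, with $\int_0^1\sqrt{H(\varepsilon)}\,d\varepsilon=\infty$. There exist a compact metric space with $\log\mathcal N(\varepsilon)\le3H(\varepsilon)$ for all $\varepsilon$, and a law $\mu$ on it, such that for $r=1$ some thick point a.s. lies outside $\operatorname{Limsup}\widehat\Theta_n^*$.*

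*Proof.* We let a point that is barely thick compete with a very large set of means.

*Step 1: the space.* Put $H_0=0$, $H_k=\lceil H(2^{2-k})\rceil$ and $m_k=H_k-H_{k-1}$ for $k\geq1$. We have $\sum_k2^{-k}\sqrt{H_k}=\infty$ and $\sqrt{H_k}\le\sum_{j\le k}\sqrt{m_j}$. Hence
$$\sum_k2^{-k}\sqrt{m_k}=\infty.\tag{8}$$
Coordinates with $m_k=0$ are omitted below. Let $A=\prod_kA_k$, where $A_k$ consists of the $2m_k$ signed coordinate vectors of $\mathbb R^{m_k}$, and let $B=\prod_k\{-1,1\}^{m_k}$. Within either set, two points that first differ in coordinate $k$ are at distance $2^{2-k}$. Let $\mu_A$ and $\mu_B$ be the uniform product measures. By symmetry, the $\mu_A$-mean distance from a point of $A$ is a constant $\delta_A\le2$. Define $\delta_B$ likewise.

On $A\sqcup B\sqcup[0,1]$, keep the usual metric on $[0,1]$ and set
$$d(a,b)=10+\sum_k2^{-k}a_k\cdot b_k,\qquad d(a,t)=10+\delta_B+t,\qquad d(b,t)=10+\delta_A+t.$$
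These distances lie in $[9,13]$ and are $1$-Lipschitz in each argument, while each part has diameter at most $2$. Thus $d$ is a metric.

Let $\tau$ have a law $\lambda$ on $[0,1]$, and take $\mu=(\mu_A+\mu_B+\lambda)/3$. Then $F=(20+\delta_A+\delta_B+\mathbb E\tau)/3$ on $A\cup B$. This is the minimum of $F$, and for $t\in[0,1]$,
$$g(t)=\tfrac13\big(2t+\mathbb E|t-\tau|-\mathbb E\tau\big)\in[t/3,\,t].\tag{9}$$

We claim that for each $\eta\in(0,1)$ there is $t(\eta)>0$ such that
$$\mathbb P\big[t\in\widehat\Theta_n^*\text{ for some }n\big]\le6\eta\quad\text{whenever }0<t\le t(\eta)\text{ and }\lambda(\{t\})=t^2.\tag{10}$$
All estimates in Steps 2–4 are uniform over such $\lambda$.

*Step 2: early and late times.* The point $t$ is observed before time $\eta/t^2$ with probability at most $\eta$. Let $n_1=\lceil K/t^2\rceil\le 2K/t^2$, where $K\ge1$. By (3) and (9), $\psi(t)\ge t^2/36$. By (5), the probability that $t$ is selected at some time $n\ge n_1$ is at most $\frac43(2K+36/c)e^{-cK/36}$. Fix $K$ so that this is at most $\eta$.

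It remains to treat the window $\eta/t^2\le n\le n_1$. Write $Z_n=nT_n$. By (9), $t\notin\widehat\Theta_n^*$ as soon as some observed $b\in B$ has $Z_n(b)\le Z_n(t)$.

*Step 3: a better point of $B$.* Let $B_J$ be the finite set of $b\in B$ with $b_k=(1,\ldots,1)$ for all $k>J$. Put
$$S_{n,k}=\sum_{i\le n:\,X_i\in A}(X_i)_k,\qquad Y_n(b)=\sum_{i\le n:\,X_i\in B}\big(d(b,X_i)-\delta_B\big).$$
For $b\in B_J$,
$$Z_n(b)=\sum_{k\le J}2^{-k}S_{n,k}\cdot b_k+Y_n(b)+\Xi_n,$$
where $\Xi_n$ does not depend on $b$. Both $\Xi_n$ and $Z_n(t)$ are centered random walks with steps bounded by $13$.

On $B$, we have $d(b,b')=\sum_{j\ge1}2^{1-j}\mathbf 1\{b_k\ne b'_k\text{ for some }k\le j\}$. Hence $\sup_b|Y_n(b)|\le\sum_j2^{1-j}|L_{n,j}|_2$. Here $L_{n,j}$ is the vector of numbers of observations in the depth-$j$ cylinders of $B$, with the average of these numbers subtracted from each entry. It is a martingale whose steps have Euclidean norm at most one. Doob's inequality now gives
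$$\mathbb E\max_{n\le n_1}\Big(\sup_b|Y_n(b)|+|\Xi_n|+|Z_n(t)|\Big)\le56\sqrt{n_1}\le80\sqrt K/t.$$
Set $\Lambda=80\sqrt K/\eta$, which does not depend on $J$. With probability at least $1-\eta$,
$$\min_{b\in B_J}Z_n(b)-Z_n(t)\le\frac\Lambda t-\sum_{k\le J}2^{-k}|S_{n,k}|_1\qquad\text{for all }n\le n_1.\tag{11}$$

As $t\to0$, Donsker's theorem shows that the processes $tS_{\lfloor u/t^2\rfloor,k}$, for $k\le J$, converge jointly to Brownian motions $\beta_k(u)$ with covariance matrices $uI/(3m_k)$. We have $\mathbb E|\beta_k(u)|_1=\sqrt{2um_k/(3\pi)}$. Apply symmetrization and contraction to the $m_k$ independent coordinates of $\beta_k$. With $\beta$ a real Brownian motion of variance $u/3$, this gives
$$\mathbb E\sup_{u\le2K}\Big||\beta_k(u)|_1-\mathbb E|\beta_k(u)|_1\Big|\le4\,\mathbb E\sup_{u\le2K}|\beta(u)|\le8\sqrt K.$$
Thus, with probability at least $1-\eta$,
$$\inf_{\eta\le u\le2K}\sum_{k\le J}2^{-k}|\beta_k(u)|_1\ge\sqrt{\frac{2\eta}{3\pi}}\sum_{k\le J}2^{-k}\sqrt{m_k}-\frac{8\sqrt K}\eta.$$
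By (8), we can fix $J$ so that the right side exceeds $\Lambda+1$. For small $t$, the right side of (11) is then less than $-1/t$ throughout the window, with probability at least $1-2\eta$.

*Step 4: a better observation.* Let $\ell=\lceil t^{-1/2}\rceil$, which precedes the window when $t$ is small. For $b\in B_J$, let $b'$ be a nearest point among $X_1,\ldots,X_\ell$. As $t\to0$, $\rho:=\max_{b\in B_J}d(b,b')$ tends to zero in probability. When $\rho<9$, every $b'$ lies in $B$, so that $F(b')=F(b)$. On this event, Doob's inequality gives
$$\mathbb E\Big[\max_{n\le n_1}|Z_n(b')-Z_n(b)|\ \Big|\ X_1,\ldots,X_\ell\Big]\le\rho\,(\ell+2\sqrt{n_1}).$$
The set $B_J$ is fixed, and $t(\ell+2\sqrt{n_1})$ is bounded. Hence, for small $t$, with probability at least $1-\eta$ we have $\rho<9$ and all these maxima are at most $1/t$. Together with Step 3, this excludes $t$ throughout the window. The exceptional probabilities add up to $6\eta$, which proves (10).

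*Step 5: the measure.* Since $H$ is unbounded, we can choose a strictly decreasing positive sequence with $t_l\le\min\{2^{-l},t(2^{-l})\}$ and $H(t_l)\ge l$. Let $\lambda$ give mass $t_l^2$ to each $t_l$, and its remaining mass to $1$. Take
$$\mathcal X=A\sqcup B\sqcup\{0,1,t_1,t_2,\ldots\}.$$
By (3) and (9), $\mu(\{t_l\})/\psi(t_l)\ge1/3$, so $0$ is thick. By (10) and the Borel–Cantelli lemma, a.s. only finitely many $t_l$ are ever selected. The point $0$ is a.s. never observed, and therefore lies outside the outer limit.

Finally, let $2^{1-k}\le\varepsilon<2^{2-k}$ with $k\geq1$. Each of $A$ and $B$ is covered by at most $2^{H_k}\le2^{H(\varepsilon)+1}$ cylinders of diameter at most $\varepsilon$. At most $H(\varepsilon)$ of the $t_l$ exceed $\varepsilon$. Thus $\mathcal N(\varepsilon)\le2^{H(\varepsilon)+2}+H(\varepsilon)+2\le e^{3H(\varepsilon)}$. For $\varepsilon\ge2$, three balls suffice. ∎

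## 5. Unrestricted Fréchet Means

The losses in Examples 1 and 2 are caused by the restriction to the sample. To see this, we apply Lemma 3 to $\widehat\Theta_n$. The idea of perturbing a law so as to single out one of its means appears in Hundrieser, Eltzner and Huckemann (2024) and Huckemann and Lytchak (2026).

A geodesic space is *non-branching* if two unit-speed shortest paths of equal length coincide whenever they agree on an initial interval.

**Theorem 4.** *Let $\mathcal X$ be compact, and assume (2). Then $\Theta\cap W\subseteq\operatorname{Limsup}\widehat\Theta_n$ a.s. Moreover, if $r>1$, then*
$$\operatorname*{Limsup}_{n\to\infty}\widehat\Theta_n=\Theta\quad\text{a.s.}$$
*in each of the following cases.*

*(i) $\mathcal X$ is a non-branching geodesic space, and $W$ has nonempty interior.*

*(ii) $\mathcal X$ is a closed connected Riemannian manifold, and $W$ has positive volume.*

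*Proof.* The a.s. inclusion $\operatorname{Limsup}\widehat\Theta_n\subseteq\Theta$ is Theorem 1 of Ginestet (2012). Fix $\theta\in\Theta$ and an open neighborhood $V$ of $\theta$. It suffices to find $\kappa>0$ and a probability measure $\nu$ with bounded $\mu$-density such that
$$F_\nu(y)\ge F_\nu(\theta)+\kappa\qquad\text{for all }y\notin V.\tag{12}$$
Indeed, apply Lemma 3 with $D=\varnothing$ and $K=(2\Gamma'+1)/\kappa$. On the event of that lemma, $F_n\ge F_n(\theta)+n^{-1/2}$ outside $V$. Hence $\mathbb P[\widehat\Theta_n\subseteq V]\ge c_0$ for all large $n$. By Fatou's lemma and the Hewitt–Savage law, $\widehat\Theta_n\subseteq V$ i.o., with probability one. These sets are nonempty by compactness, so a countable base completes the argument.

If $\theta\in W$, then (7) supplies (12). Suppose that $\theta\notin W$, that $r>1$, and that (i) or (ii) holds. Then some shortest path ending at $\theta$ contains two points of $W$. In case (i), start the path at an interior point of $W$. In case (ii), apply Fubini's theorem in polar coordinates around $\theta$, the cut locus being a null set.

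We thus have $x,x'\in W$ with $d(x,\theta)=\rho>0$, $d(x,x')=t\rho$ and $d(x',\theta)=(1-t)\rho$, for some $t\in(0,1)$. Put $a=(1-t)^{1-r}>1$. The triangle inequality and convexity give, as is standard in optimal transport,
$$d(y,x)^r\le\big(d(y,x')+t\rho\big)^r\le a\,d(y,x')^r+t\rho^r.$$
Equality throughout holds exactly when $d(y,x')=(1-t)\rho$ and $d(y,x)=\rho$. By non-branching, this means that $y=\theta$. So $\theta$ is the unique minimizer of $f(y)=a\,d_y^r(x')-d_y^r(x)$. By compactness, $f\ge f(\theta)+3\kappa'$ outside $V$, for some $\kappa'>0$.

Choose balls $U$ and $U'$ around $x$ and $x'$, so small that the function
$$v=a\,\frac{\mathbf 1_{U'}}{\mu(U')}-\frac{\mathbf 1_U}{\mu(U)}$$
satisfies $|\int v\,d_y^r\,d\mu-f(y)|\le\kappa'$ for all $y$. With $L=\sup|v|$, let $\nu$ have density $(L+v)/(L+a-1)$. Since $F\ge F(\theta)$, inequality (12) holds with $\kappa=\kappa'/(L+a-1)$. ∎

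**Remark 1.** In Example 2, $\Theta\subseteq W$. For $m\ge5$, the unrestricted sample means therefore return to every neighborhood of the pole infinitely often. The restricted means of the same data eventually stay away from it, although the two theoretical mean sets are identical.

## 6. Conclusion

We have replaced the inclusion in the strong law for restricted Fréchet means by an identity. Under the root-$n$ condition, a point is a cluster point of the sample medoids exactly when $1/\psi$ is not integrable near it. In particular, when the support is compact, the sample medoids converge a.s. to a single point exactly when there is a single thick point. The stability of a medoid as the sample grows therefore does not imply that the theoretical medoid is unique.

Two cases are left open. We have not treated unbounded metrics. When the root-$n$ condition fails, thickness remains necessary, but Theorem 3 shows that it need not be sufficient. A criterion for such spaces would also have to measure the complexity of the set of competing means.
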